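# System Identification under Concurrent Noise and Attacks: Consistency and Minimax Rates without Separability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of a linearly parametrized system from one trajectory of length $T$, when every transition is noisy and an adversary adds a state-dependent attack with probability $p<1/2$. The error bound of Kim and Lavaei for this regime does not vanish when attacks are too small to be filtered out. We give an estimator that filters nothing and is consistent when the noise has a fixed but unknown law. Its error is $\mathcal O(p/\sqrt{\log T})$ for nonlinear systems with sub-Gaussian noise. For linear systems, an uncertainty principle improves this to $\mathcal O(p/\log T)$ for noise of any shape, provided that the noise is comparable across directions and the states grow at most polynomially. Both rates are minimax optimal. When the noise law may change with time, we prove that no estimator is consistent, and we reduce the known error floor to a dimension-free one.

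## I. Introduction

A control system may face random noise and deliberate attacks at once. Large attacks stand out in the data and can be discarded. An attack of the same size as the noise cannot be recognized from a single transition, yet a sequence of such attacks can steer a learned model away from the truth.

We consider the system
$$x_{t+1}=\bar A\phi(x_t)+w_t,\qquad w_t=e_t+k_t,\qquad t=0,\dots,T-1,\tag{1}$$
where $x_t\in\mathbb R^n$ is the state, $\phi:\mathbb R^n\to\mathbb R^m$ is known, $e_t$ is the noise, and $k_t$ is an attack that occurs with probability at most $p<1/2$. The task is to estimate the rows $\bar a_1^\top,\dots,\bar a_n^\top$ of $\bar A$ from $x_0,\dots,x_T$.

Least-squares handles noise alone [2], the $\ell_1$-norm estimator handles attacks alone [3], and the Huber estimator has guarantees in either case [4]. Kim and Lavaei [1] studied the composite regime (1). They showed that minimizing a convex, coercive and even loss of the residuals is inconsistent, and proposed a two-stage estimator that removes suspected attacks before applying least-squares.

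Their main bound [1, Theorem 5] is the sum of an $\mathcal O(1/\sqrt T)$ term, a term for the attacks that pass the filter, and a term for the truncated noise. The last two terms do not decay with $T$, and they grow polynomially with $n$. This leaves a basic question: *can the system be identified when attacks cannot be separated from noise, and at what rate?*

**Contribution.** We answer this question with an estimator that compares the phases of the residuals' characteristic function over different regions of the state space. The rates below are for large $T$ and $p$ bounded away from $1/2$. Here $\sigma_e$ is the noise level and $\lambda$ is the excitation level.

1. *Nonlinear systems.* For a fixed, unknown sub-Gaussian noise law, the error is $\mathcal O\big(p\sigma_e/(\lambda\sqrt{\log T})\big)$ against all admissible attacks (Theorem 2). This removes the error floor of [1]. The estimator uses neither $p$ nor the noise law.

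2. *Linear systems.* The same estimator has error $\mathcal O(\kappa p/\log T)$, where $\kappa$ measures the anisotropy of the noise (Theorem 3). The noise may be asymmetric, discrete or heavy-tailed. The gain comes from the dynamics: noise that is hard to deconvolve must drive the state far out, and distant states expose errors in the model.

3. *Time-varying noise laws.* Under the hypotheses of [1, Theorem 5], we obtain a floor that does not depend on the dimension or the attack size. It equals $68p\sigma_e/\lambda$ for symmetric noise (Theorem 4).

4. *Optimality.* The orders $p/\sqrt{\log T}$, $p/\log T$ and $p$ cannot be improved by any estimator (Theorem 5). In particular, the fixed noise law in the first two results cannot be dropped.

**Notes on Related Work.** Ruwanpathirana and Tyagi [5] treat a different model, in which recorded states are corrupted. Their bound also stays positive at a constant corruption rate.

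For independent samples, the analogue of (1) is mean-shift contamination. Reading a location from a high frequency of the empirical characteristic function is an idea of Jin and Cai [6]. Kotekal and Gao [7] found the minimax rate for Gaussian location, which is of order $1/\sqrt{\log T}$ at constant contamination. Multivariate and non-Gaussian versions with a known noise law appear in [8]–[10]. Our rejection step finds a frequency witness in the sense of Diakonikolas, Iakovidis, Kane and Liu [10]. They show that a location cannot be estimated consistently when the characteristic function of the noise has compact support. Theorem 3 applies even to such noise.

Diakonikolas, Gao, Kane, Pensia and Xie [11] showed that large covariates give a rate of order $p/\sqrt{\log T}$ in Gaussian regression with contaminated responses. We borrow their use of large covariates, and their strategy of making many hypotheses agree at once in Fano's inequality.

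Phases of characteristic functions were used to cancel unknown symmetric errors in [12], [13]. Our analysis relies on theorems of Green and Konyagin [14] and Kovrijkine [15], and our lower bounds use moment matching as in [16]. To our knowledge, neither consistency in the regime (1) nor the rate $p/\log T$ was known.

**Outline.** Section II states the assumptions. Section III presents the estimator and a general error bound, from which Section IV derives the rates. Section V proves the lower bounds, and Section VI concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $x^{(i)}$ for the $i$th entry of $x$, and $\mathrm j=\sqrt{-1}$. The angle between nonzero complex numbers is $\angle(\cdot,\cdot)\in[0,\pi]$. For a set, $|\cdot|$ is its cardinality or Lebesgue measure. The point mass at $b$ is $\delta_b$. As in [1], $\|X\|_{\psi_2}=\inf\{s>0:\mathbb E\exp(X^2/s^2)\le\exp(1)\}$. The symbols $c,C,C_0,C_1,\dots$ denote positive absolute constants, and $c,C$ may change between lines.

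## II. Problem Formulation and Core Assumptions

Let $\mathcal F_t$ be the sigma-algebra generated by $x_0,\dots,x_t$. Fix $\delta\in(0,1)$, and let $T\ge\max\{m,4\}$. The following scenario is in force throughout.

**Scenario 1 (Concurrent Noise and Attack).** For every $t$, the noise $e_t$ is independent of the pair $(\mathcal F_t,k_t)$. For some $p\in(0,1/2)$, we have $\mathbb P(k_t^{(i)}\ne0\mid\mathcal F_t)\le p$ for all $t$ and $i$.

The adversary may know the system, the noise law and the whole past, but not the current noise. This is the composite scenario of [1], with the independence used in the proof of their Theorem 3. It includes coordinate-wise attacks. We write
$$g=1-2p,\qquad \theta=2\arcsin\frac p{1-p},\qquad \beta=p\sqrt g .$$
Since $\theta\le2\pi p$ and $\pi-\theta=2\arccos\big(1-\frac g{1-p}\big)\ge2\sqrt{2g}$, we have
$$\theta+4\beta\le\pi,\qquad 2\theta+4\beta\le17p.\tag{2}$$

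**Assumption 1 (Fixed Noise Law).** The vectors $e_t$ are identically distributed.

**Assumption 2 (Dynamic Range).** A number $B\ge T$ is known such that $\|\bar a_i\|\le B$ for all $i$, and the *range event* $\{\|x_t\|\le B,\ \|\phi(x_t)\|\le B\text{ for all }t\le T\}$ has probability at least $1-\delta$.

The next assumptions are used in Theorems 2 and 4. Assumptions 3 and 4a are those of [1].

**Assumption 3 (Stability and Sub-Gaussian Disturbance).** The map $\phi$ is $L$-Lipschitz, $\phi(0)=0$, and $\rho L<1$, where $\rho=\|\bar A\|$. Each $x_0^{(i)}$, and each $w_t^{(i)}$ given $\mathcal F_t$, has $\psi_2$-norm at most $\sigma$. Each $e_t^{(i)}$ has mean zero and $\psi_2$-norm at most $\sigma_e$.

**Assumption 4a (Excitation).** $\mathbb E[\phi(x_t)\phi(x_t)^\top\mid\mathcal F_{t-1}]\succeq\lambda^2I$ for all $t\ge1$.

**Assumption 4b (Centered Excitation).** $\operatorname{Cov}(\phi(x_t)\mid\mathcal F_{t-1})\succeq\lambda^2I$ for all $t\ge1$.

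*Remark 1.* A large $B$ costs only logarithmic factors. Under Assumption 3, the recursion $\|x_{t+1}\|\le\rho L\|x_t\|+\|w_t\|$ and a union bound show that any
$$B\ge\max\Big\{T,\ \rho,\ \frac{(1+L)\sigma}{1-\rho L}\sqrt{n\log\frac{3n(T+1)}\delta}\Big\}$$
is valid. For a linear system with spectral radius at most one, Markov's inequality gives a valid $B$ polynomial in $T/\delta$ whenever $x_0$ and the $w_t$ have a uniformly bounded moment of some positive order.

*Remark 2.* We need Assumption 4b only for consistency under asymmetric noise, where Assumption 4a does not suffice. Suppose a basis function is constant along the trajectory. Its coefficient cannot be distinguished from the mean of an i.i.d. attack, because $e_t+k_t-\mathbb Ek_t$ is itself an admissible noise.

## III. Composite Robustness: Phase-Based System Identification

### A. Algorithm Description

Let $\chi_t$ be the characteristic function of $e_t^{(i)}$. Scenario 1 gives
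$$\mathbb E\big[\exp(\mathrm j\omega w_t^{(i)})\mid\mathcal F_t\big]=\chi_t(\omega)H_t(\omega),\qquad H_t=1-p+p\hat\nu_t,\tag{3}$$
where $\hat\nu_t$ is the characteristic function of a probability measure. The value $H_t(\omega)$ lies in the disk of radius $p$ around $1-p$. Hence $|H_t|\ge g$ and $|\arg H_t|\le\theta/2$ at every frequency.

Under Assumption 1, the unknown factor $\chi_t$ is the same at all times. The true residuals therefore have phases that differ by at most $\theta$ between any two regions of the state space. A wrong model adds a state-dependent phase proportional to $\omega$. We choose the model whose phases agree best.

Let $\mathcal G=\{lB^{-6}:l\in\mathbb Z,\ |l|\le B^{12}\}$ and
$$\ell=\log\big(4nT|\mathcal G|^{m+3}/\delta\big)=\mathcal O\big(m\log B+\log(n/\delta)\big).$$

> **Algorithm 1: Phase estimator for row $i$**
>
> **Input:** the trajectory, $B$ and $\delta$.
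>
> 1. Set $z_t=\phi(x_t)$ and $y_t=x^{(i)}_{t+1}$ for $t=0,\dots,T-1$. With the *sign option*, multiply each pair $(z_t,y_t)$ by an independent uniform sign $\xi_t$.
> 2. A *slab* is a nonempty set $S=\{t:\alpha\le u^\top z_t\le\alpha'\}$ with $u\in\mathcal G^m$ and $\alpha,\alpha'\in\mathcal G$. For each slab, define
> $$Z_S(a,\omega)=\frac1{|S|}\sum_{t\in S}\exp\big(\mathrm j\omega(y_t-a^\top z_t)\big),\qquad r_S=10\sqrt{\ell/|S|}.$$
> 3. With $Z_S$ and $Z_{S'}$ evaluated at $(a,\omega)$, define
> $$J_i(a)=\max_{\omega\in\mathcal G}\ \max_{S,S'}\Big[\angle(Z_S,Z_{S'})-\frac{\pi r_S}{|Z_S|}-\frac{\pi r_{S'}}{|Z_{S'}|}\Big]_+ .\tag{4}$$
>
> **Output:** a minimizer $\hat a_i$ of $J_i$ over $\|a\|\le B$.

A bracket in (4) is read as zero if $Z_S$ or $Z_{S'}$ vanishes. It is already zero when $|Z_S|\le r_S$ or $|Z_{S'}|\le r_{S'}$, so $J_i$ is continuous and a minimizer exists.

With the sign option, we add $\xi_0,\dots,\xi_t$ to $\mathcal F_t$ and replace $w_t^{(i)}$ by $\xi_tw_t^{(i)}$. Then (3) holds with $\chi_t(\xi_t\omega)$ in place of $\chi_t(\omega)$. For symmetric noise, these are equal.

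### B. Analysis of the Phase Estimator

**Definition 1 (Spread).** The regressors are *$(D,q)$-spread* if, for every unit vector $u$ and every closed interval of length $D$, at least $qT$ of the numbers $u^\top z_0,\dots,u^\top z_{T-1}$ lie outside that interval.

Let $\mathcal C_i=\{a:\|a\|\le B,\ J_i(a)\le\theta\}$. The next theorem bounds the error by the ratio of the noise width to the spread of the regressors, divided by a logarithm.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and that the sign option is used only if the noise is symmetric. Let $q\in(0,1]$, $\gamma\in(0,1/8]$ and $D\ge1/B$. Suppose that each $e_t^{(i)}$ lies in some fixed interval of length $2R$ with probability at least $1-\gamma$, and that*
$$T\ge\frac{C_0\,\ell\log B}{q\,p^2g^5\gamma}.\tag{5}$$
*Then, with probability at least $1-3\delta$, the following holds for all $i$. The set $\mathcal C_i$ contains $\bar a_i$ and $\hat a_i$. If the regressors are $(D,q)$-spread, then every $a\in\mathcal C_i$ satisfies*
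$$\|a-\bar a_i\|\le\max\Big\{\frac1B,\ \frac{C_1\,p}{g^3\log(1/\gamma)}\cdot\frac RD\Big\}.\tag{6}$$

The proof is in Appendix B and uses five lemmas, proved in Appendix A. The first controls the sampling error. Define
$$\zeta_S(\omega)=\frac1{|S|}\sum_{t\in S}\mathbb E\big[\exp(\mathrm j\omega w_t^{(i)})\mid\mathcal F_t\big].$$

**Lemma 1.** *Under Assumption 2, with probability at least $1-3\delta$, the range event holds and $|Z_S(\bar a_i,\omega)-\zeta_S(\omega)|\le r_S/2$ for all rows $i$, all slabs $S$ and all real $|\omega|\le B^6$.*

The second finds two slabs on which a wrong model shifts the residuals by different, nearly constant amounts.

**Lemma 2.** *Suppose that the range event holds and that the regressors are $(D,q)$-spread with $D\ge1/B$. Let $h\in[1/B,1]$ and $\Delta\in\mathbb R^m\setminus\{0\}$. There are slabs $S,S'$, each of size at least $cqhT/\log B$, and numbers $v$ and $b\ge\|\Delta\|D/2$, such that*
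$$|\Delta^\top z_t-v|\le2hb\quad(t\in S),\qquad|\Delta^\top z_t-v-b|\le2hb\quad(t\in S').$$

As $\omega$ grows, the phase difference between these slabs must pass through values that the true model cannot produce. Continuity alone is not enough, since the adversary can influence where this happens, and the characteristic function of the noise may vanish there. The next two lemmas show that the passage occupies a set of substantial measure, and that a characteristic function cannot be small on all of such a set.

**Lemma 3.** *Let $\psi(s)=\int\exp(\mathrm jsx)\,d\mu(x)$ be real-valued, where $\mu$ is a complex measure of total variation at most $\Lambda$. For every $\alpha\in\mathbb R$ and $0<\beta\le\Lambda/2$,*
$$\big|\{s:|s+\psi(s)-\alpha|\le\beta\}\big|\ge\Lambda\exp\big(-C(\Lambda/\beta)^4\big).$$

**Lemma 4.** *Let $\chi$ be the characteristic function of a law that gives mass at least $1-\gamma$ to an interval of length $2R$. If $E\subseteq[-\Omega,\Omega]$ has measure at least $2\eta\Omega>0$, then*
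$$\sup_{E}|\chi|\ge(1-\gamma)(\eta/C)^{12\Omega R}-\gamma .$$

The last lemma turns a suitable frequency into a rejection. Set $M=g\gamma^{1/3}/2$ and $h=\sqrt g\,M/680$. Condition (5) ensures that $h\ge1/B$.

**Lemma 5.** *Suppose that (5) and the event of Lemma 1 hold, and that the regressors are $(D,q)$-spread with $D\ge1/B$. Let $\|a\|\le B$ and $\|\bar a_i-a\|\ge1/B$, and take $S,S',b$ from Lemma 2 with $\Delta=\bar a_i-a$. Suppose that a real $\omega$ satisfies*
$$|\omega|b\le17p,\qquad|\zeta_S(\omega)|,|\zeta_{S'}(\omega)|\ge M,\qquad\angle\big(\zeta_S(\omega),\exp(\mathrm j\omega b)\zeta_{S'}(\omega)\big)\ge\theta+2\beta.$$
*Then a bracket in (4) exceeds $\theta+\beta$ at a grid frequency of modulus at most $|\omega|$.*

*Remark 3.* The objective (4) is nonconvex, so Theorem 1 does not conflict with [1, Theorem 3]. It suffices to minimize over a $B^{-8}$-net of the ball. Indeed, moving $\bar a_i$ by $B^{-8}$ changes each $Z_S$ by at most $1/B\le r_S/2$, and our bound on $J_i(\bar a_i)$ uses only $|Z_S-\zeta_S|\le r_S$. The cost is $B^{\mathcal O(m)}$ operations per row. This is exponential in $m$, whereas the estimator of [1] is efficient.

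## IV. Error Rates across Noise Regimes

The proofs for this section are in Appendix C.

### A. Nonlinear Systems

Define $q_0=\frac18\big(1+3\sqrt nL\sigma/\lambda\big)^{-4}$.

**Theorem 2.** *Suppose that Assumptions 1–3 hold with $B\ge2/\lambda$, and that either*

- *the noise is symmetric, Assumption 4a holds, and the sign option is used, or*
- *Assumption 4b holds and the sign option is not used.*

*Let $\varepsilon=\sqrt{\ell\log B/(q_0g^5T)}$. If $\varepsilon\le c$, then with probability at least $1-4\delta$, for all $i$,*
$$\|\hat a_i-\bar a_i\|\le\frac1B+\frac{C\sigma_e}{g^3\lambda}\left(\varepsilon+\frac p{\sqrt{\log(2+p/\varepsilon)}}\right).$$

With $B=T$, which is valid for large $T$, every term tends to zero. The dimension and the attack size $\sigma$ enter only through $\varepsilon$.

### B. Linear Systems

For a real random variable $X$, define its width at level $\gamma$ by
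$$W(X,\gamma)=\inf\{R\ge0:\ \mathbb P(|X-v|\le R)\ge1-\gamma\text{ for some }v\in\mathbb R\}.$$
Let $\bar W(\gamma)=\max_iW(e_t^{(i)},\gamma)$.

**Assumption 5 (Comparable Directions).** There is $\kappa\ge1$ such that $W(u^\top e_t,\gamma)\ge\bar W(\gamma)/\kappa$ for all unit vectors $u$ and all $\gamma\in(0,1/8]$. Moreover, $\bar W(\gamma_0)\ge2\kappa/B$ for some $\gamma_0\in(0,1/8]$.

The first condition holds with $\kappa=1$ for every scalar system and every rotation-invariant noise. It holds with $\kappa=\sqrt n$ for i.i.d. coordinates of any law: choose $i$ with $|u^{(i)}|\ge1/\sqrt n$ and condition on the other coordinates. The second condition holds for every nonconstant noise once $\gamma_0$ is small and $B$ is large.

**Theorem 3.** *Let $\phi(x)=x$, suppose that Assumptions 1, 2 and 5 hold, and do not use the sign option. Let $\varepsilon=\gamma_0^{-1}\sqrt{\ell\log B/(g^5T)}$. If $\varepsilon\le c$, then with probability at least $1-4\delta$, for all $i$,*
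$$\|\hat a_i-\bar a_i\|\le\frac{C\kappa}{g^3}\left(\varepsilon+\frac p{\log(2+p/\varepsilon)}\right).$$

*Remark 4.* The scale and tails of the noise cancel for a simple reason. The noise that blurs $x_{t+1}$ as a response also spreads $x_{t+1}$ as the next regressor. Hence $R/D=\mathcal O(\kappa)$ in (6) at every level $\gamma$, and we may take $\gamma$ polynomially small in $T$.

*Remark 5.* The proofs give the bounds of Theorems 2 and 3 for all points of $\mathcal C_i$. If $p$ is known, one can project the two-stage estimate of [1] onto the convex hull of $\mathcal C_i$. Since $\bar a_i\in\mathcal C_i$, the result satisfies our bound and is at least as accurate as the two-stage estimate.

### C. Time-Varying Noise Laws

We now drop Assumption 1 and return to the hypotheses of [1, Theorem 5]. Only low frequencies remain reliable.

**Theorem 4.** *Suppose that Assumptions 2, 3 and 4a hold with $B\ge2/\lambda$. Use the sign option, and restrict (4) to $|\omega|\le\Omega_0$. Here $\Omega_0=1/\sigma_e$ if every $e_t$ is symmetric, and $\Omega_0=(\beta/2)^{1/3}/\sigma_e$ otherwise. If $T\ge C\ell\log B/(q_0p^2g^5)$, then with probability at least $1-4\delta$, for all $i$,*
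$$\|\hat a_i-\bar a_i\|\le\max\Big\{\frac1B,\ \frac{68\,p}{\lambda\Omega_0}\Big\}.$$

The floor is $68p\sigma_e/\lambda$ for symmetric noise and at most $86p^{2/3}g^{-1/6}\sigma_e/\lambda$ in general. For comparison, the term for undetected attacks in [1, Theorem 5] carries the factor $n^2L^4\sigma^4\sigma_e/(g\lambda^5)$.

## V. Limits of Every Estimator in the Composite Regime

**Theorem 5.** *Let $p\in(0,1/2)$ and $T\ge n$. In each setting below and for every estimator, there is an instance of Scenario 1 on which the stated bound holds with probability at least $1/2$. The instance satisfies Assumptions 3 and 4b with $x_0=0$, $L=1$, $\rho\le1/2$, and absolute constants $\sigma,\sigma_e,\lambda$.*

*(a) For $\phi(x)=x$ and $e_t\sim\mathcal N(0,I)$,*
$$\|\hat a_1-\bar a_1\|\ge c\Big(\sqrt{\frac nT}+\frac p{\log(2+p^2T/n)}\Big).$$

*(b) For the coordinate-wise map $\phi=\tanh$ and $e_t\sim\mathcal N(0,I)$,*
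$$\|\hat a_1-\bar a_1\|\ge\frac{cp}{\sqrt{\log(2+p^2T)}}.$$

*(c) For $n=1$, $\phi(x)=x$, and independent, bounded, symmetric, absolutely continuous noise whose unknown law may depend on $t$,*
$$|\hat a_1-\bar a_1|\ge p/16 .$$

The proof uses the following lemma, which lets the adversary hide any small shift. It is proved in Appendix D. Write $\mathcal N=\mathcal N(0,1)$.

**Lemma 6.** *Let $d\ge1$ be an integer and $b_0=p/(24\sqrt d)$. There are probability measures $G_b$, for $|b|\le b_0$, with $\int\exp(x^2)\,dG_b\le C$, such that the measures $\nu_b=(1-p)\delta_b+pG_b$ satisfy*
$$\mathrm{KL}(\nu_b*\mathcal N\,\|\,\nu_0*\mathcal N)\le8p^2\exp(-d).$$

*Proof of Theorem 5.* A ball of radius $r$ in $\mathbb R^N$ contains $8^N$ points at mutual distance at least $r/8$. Suppose that the trajectory laws indexed by this ball all have divergence at most $N/3$ from one reference law. By Fano's inequality, at one of these points the error is at least $r/16$ with probability at least
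$$1-\frac{N/3+\log2}{N\log8}>\frac12.\tag{7}$$

**Part (a).** Let the first row of $\bar A$ be $a^\top$, with $\|a\|\le r\le1/2$, and let the other rows vanish. Put $b_t=a^\top\phi(x_t)$. With probability $p$, the adversary attacks the first coordinate as follows.

- If $|b_t|\le b_0$, it draws $X\sim G_{b_t}$ and plays $X-b_t$. The conditional law of $x_{t+1}^{(1)}$ given $\mathcal F_t$ is then $\nu_{b_t}*\mathcal N$.
- Otherwise it plays a draw from $G_0$. The conditional law is then $\delta_{b_t}*\nu_0*\mathcal N$.

These attacks have $\psi_2$-norm at most $C$. The inequalities $\|b_t\|_{\psi_2}\le r\|x_t^{(1)}\|_{\psi_2}+Cr$ and $\|x^{(1)}_{t+1}\|_{\psi_2}\le\|b_t\|_{\psi_2}+C$ give $\|b_t\|_{\psi_2}\le Cr$ for all $t$.

Take the trajectory law for $a=0$ as the reference. In the second case above, convexity bounds the one-step divergence by $b_t^2/2$. By the chain rule and Lemma 6, the total divergence is at most
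$$\sum_{t<T}\Big(8p^2\exp(-d)+\tfrac12\mathbb E\big[b_t^2\,\mathbb I\{|b_t|>b_0\}\big]\Big)\le T\Big(8p^2\exp(-d)+Cr^2\exp(-cb_0^2/r^2)\Big).$$
For $r=c_1p/d$ with a small absolute constant $c_1$, this is at most $C_3Tp^2\exp(-d)$. The choice $d=\lceil\log(2+3C_3p^2T/n)\rceil$ makes it at most $n/3$, and (7) gives the second term of the bound.

For the first term, use no attacks and $r=c\sqrt{n/T}$. The divergence is then at most $CTr^2\le n/3$. The larger of the two bounds is at least half their sum.

**Part (b).** Let $\bar A_{11}\in[-b_0,b_0]$ be the only nonzero entry, and use the same attack. Now $|b_t|\le b_0$ always. The divergence is at most $8Tp^2\exp(-d)\le1/3$ for $d=\lceil\log(2+24p^2T)\rceil$. Apply (7) with $N=1$ and $r=b_0$.

Assumption 4b holds because the coordinates of $x_t$ are conditionally independent, and with probability at least $1/2$ each is drawn from a unit-variance Gaussian with mean in $[-1,1]$.

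**Part (c).** Let $e_t=U_t+s_tl_t$, where $U_t$ is uniform on $[-1,1]$, $s_t$ is a uniform sign, and $(l_t)$ is a sequence in $[0,1]$ known to the adversary. We compare $\bar A=0$ with $\bar A=p/8$.

Put $b=px_t/8$. There is no attack if $b=0$, and the case $b<0$ is the mirror image of $b>0$. For $b>0$, attack with probability $b/(1+b)$, using an independent $V$ uniform on $[0,b]$:
$$k_t=1+V-l_t\ \text{ if }\bar A=0,\qquad k_t=-1+V+l_t-b\ \text{ if }\bar A=p/8 .$$
By induction, $|x_t|\le8$, $|b|\le p$ and $|k_t|\le2$. Both instances are therefore admissible for every sequence $(l_t)$.

Now draw the $l_t$ independently and uniformly from $[0,1]$, so that $s_tl_t$ is uniform on $[-1,1]$. Given the past states, the laws of $x_{t+1}-U_t$ under the two hypotheses are
$$\frac{\mathrm{Unif}[-1,1]+\frac b2\mathrm{Unif}[1,1+b]+\frac b2\mathrm{Law}(V+1-2l_t)}{1+b}$$
and
$$\frac{\mathrm{Unif}[b-1,b+1]+\frac b2\mathrm{Unif}[-1,b-1]+\frac b2\mathrm{Law}(V-1+2l_t)}{1+b}.$$
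In both numerators, the first two terms add up to the density $1/2$ on $[-1,1+b]$. The third terms agree because $1-2l_t$ is symmetric.

The two trajectory laws thus coincide. Under one hypothesis the error is at least $p/16$ with probability at least $1/2$, and hence the same holds for some fixed sequence $(l_t)$. ∎

*Remark 6.* Fix $\delta$, and let $p$ be bounded away from $1/2$. For the linear Gaussian systems in part (a), Theorem 3 has $\kappa=1$ and $\varepsilon=\mathcal O(\sqrt{n/T}\log T)$. For large $T$ with $p^2T\ge n\log^4T$, the minimax row error is therefore
$$\Theta\big(p/\log(p^2T/n)\big),$$
with constants independent of $n$. Some comparability across directions is needed for this rate. The proof of part (b) also applies to a linear system in which $\bar A_{12}$ is the only nonzero entry, $e_t^{(1)}$ is Gaussian, and $e_t^{(2)}$ is uniform on $[-1,1]$.

## VI. Conclusion

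A system can be identified under concurrent noise and attacks even when no individual attack can be detected. With a fixed noise law, the minimax error is of order $p/\sqrt{\log T}$ for nonlinear systems and $p/\log T$ for linear systems, and the phase estimator attains both without knowing that law. With time-varying symmetric noise, the optimal floor is of order $p$. Three questions remain open: the optimal dependence on $1-2p$, the optimal floor for time-varying asymmetric noise, and whether these rates are attainable in time polynomial in $m$.

## Appendix

We repeatedly use the following fact about complex numbers:
$$|Z-\zeta|\le r<|Z|\quad\Longrightarrow\quad\zeta\ne0\ \text{ and }\ \angle(Z,\zeta)\le\arcsin\frac r{|Z|}\le\frac{\pi r}{2|Z|}.\tag{8}$$

### A. Proofs of the Lemmas in Section III

**1) Proof of Lemma 1.** Fix $i$, a grid frequency $\omega$, and the grid parameters of $S$. Let $Y$ be the real or imaginary part of $\pm|S|\big(Z_S(\bar a_i,\omega)-\zeta_S(\omega)\big)$. The event $\{t\in S\}$ belongs to $\mathcal F_t$, so Hoeffding's lemma gives $\mathbb E\exp(sY-s^2|S|/2)\le1$ for every $s$. Taking $s=\sqrt{2\ell/N}$ yields
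$$\mathbb P\big(|S|=N,\ Y\ge\sqrt{2\ell N}\big)\le\exp(-\ell),\qquad N=1,\dots,T.$$
By a union bound, with probability at least $1-\delta$, we have $|Z_S-\zeta_S|\le2\sqrt{\ell/|S|}$ for all rows, slabs and grid frequencies.

On the range event, $|w_t^{(i)}|\le2B^2$. Let $\pi_t=\mathbb P(|w_t^{(i)}|>2B^2\mid\mathcal F_t)$. The product $\prod_t\mathbb I\{|w_t^{(i)}|\le2B^2\}\exp(\pi_t)$ has expectation at most one. Hence, outside an event of probability $n\exp(-\ell)\le\delta$, the range event implies $\sum_t\pi_t\le\ell$ for every row.

Moving $\omega$ by at most $B^{-6}$ then changes $Z_S$ by at most $2B^{-4}$. It changes $\zeta_S$ by at most $2B^{-4}+2\min\{1,\ell/|S|\}$. The total deviation is at most $4\sqrt{\ell/|S|}+4B^{-4}\le r_S/2$. ∎

**2) Proof of Lemma 2.** Let $u=\Delta/\|\Delta\|$, and let $v_0$ be a median of the numbers $u^\top z_t\in[-B,B]$. At least $qT/2$ of them lie on one side of $[v_0-D/2,v_0+D/2]$. Moving $v_0$ by $D/4$ toward that side gives a point $v_1\in[-B,B]$. On each side of $v_1$, at least $qT/2$ of the numbers lie at a distance between $D/4$ and $2B$.

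Cover this range of distances by at most $C\log B/h$ intervals of the form $[l,(1+h)l]$. By the pigeonhole principle, there are $l,l'\ge D/4$ such that each of
$$I=[v_1-(1+h)l,\ v_1-l],\qquad I'=[v_1+l',\ v_1+(1+h)l']$$
contains at least $cqhT/\log B$ of the numbers.

Rounding $u$ to $\mathcal G^m$ changes each projection by at most $\sqrt mB^{-5}\le B^{-4}$. Enlarge $I$ and $I'$ by $B^{-4}$ on both sides, and round their endpoints outward to $\mathcal G$. The resulting slabs $S,S'$ contain all the indices just counted. For their members, $u^\top z_t$ is within $3B^{-4}\le h(l+l')$ of $I$ or $I'$, respectively. The claim follows with $v=\|\Delta\|(v_1-l)$ and $b=\|\Delta\|(l+l')$. ∎

**3) Proof of Lemma 3.** For a function on a circle or a cyclic group, let $\|\cdot\|_A$ be the sum of the moduli of its Fourier coefficients, each defined as an average. We use the following result of Green and Konyagin [14, Theorem 1.3]:

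> If $P$ is prime and $f:\mathbb Z/P\mathbb Z\to\mathbb R$ has mean zero and $\|f\|_A\le1$, then $\min|f|=\mathcal O\big((\log\log P/\log P)^{1/3}\big)$.

After translating and rescaling, we may assume that $\alpha=0$, $\Lambda=1$ and $\beta\le1/2$. Let $E$ be the set in the lemma.

Let $\tau$ be the $16$-periodic function equal to $s$ on $[-4,4]$ and to $8-s$ on $[4,12]$. Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals one on $[-2,2]$ and vanishes outside $[-3,3]$. Define
$$F=\tau+(\varphi\psi)\circ\tau,\qquad V_\pm=(\pm\tau-2)_+ .$$
The functions $\tau$ and $V_\pm$ are continuous and piecewise linear, so their $A$-norms are finite absolute constants.

The function $(\varphi\psi)\circ\tau$ is the sum of the periodizations of $(\varphi\psi)(s)$ and $(\varphi\psi)(8-s)$. Each has $A$-norm at most $\sup_x\sum_{l\in\mathbb Z}|\hat\varphi(\pi l/8-x)|\le C$, where $\hat\varphi$ is the Fourier transform of $\varphi$. Thus $\|F\|_A\le C$.

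Take a prime $P\ge17$ and any coset $\{s_0+16l/P:0\le l<P\}$ in $\mathbb R/16\mathbb Z$. On this coset, the mean of $F$ lies in $[-5,5]$. The mean of each $V_\pm$ is at least $1/16$, because $V_\pm\ge1$ on an interval of length two. So there are $c_\pm\in[0,80]$ such that
$$\tilde F=F+c_+V_+-c_-V_-$$
has mean zero on the coset.

Restriction to a coset does not increase the $A$-norm. The quoted theorem therefore gives a point $s$ of the coset with $|\tilde F(s)|\le C(\log P)^{-1/4}$. By Bertrand's postulate, we can fix a prime $P\le\exp(C\beta^{-4})$ for which this is at most $\beta$.

Wherever $|\tau|\ge2$, we have $|\tilde F|\ge1$. Hence $|\tau(s)|<2$, so $\tilde F(s)=\tau(s)+\psi(\tau(s))$ and $\tau(s)\in E$. The set $\tau^{-1}(E)$ thus meets every coset, and so has measure at least $16/P$ in a period. That measure is at most $2|E|$, which gives $|E|\ge8/P$. ∎

**4) Proof of Lemma 4.** We use the following result of Kovrijkine [15, Lemma 1]:

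> Let $f$ be analytic in $|z|<5$, with $|f(0)|\ge1$ and $M_f=\max_{|z|\le4}|f(z)|$. Let $I$ be a real interval of length one that contains $0$, and let $E'\subseteq I$ have positive measure. Then $\sup_I|f|\le(C/|E'|)^{\log M_f/\log2}\sup_{E'}|f|$.

Let $X$ have the given law, let $v$ be the center of the interval of length $2R$, and put
$$f(z)=\mathbb E\big[\exp(2\mathrm j\Omega z(X-v))\ \big|\ |X-v|\le R\big].$$
This function is entire, with $f(0)=1$ and $M_f\le\exp(8\Omega R)$. Taking $I=[-\frac12,\frac12]$ and $E'=E/(2\Omega)$ gives $\sup_{E'}|f|\ge(\eta/C)^{12\Omega R}$. Finally, $|\chi(2\Omega z)|\ge(1-\gamma)|f(z)|-\gamma$ for real $z$. ∎

**5) Proof of Lemma 5.** By Lemma 2 and (5), both slabs have size at least $cC_0\ell/(\beta M)^2$. For large $C_0$, this gives $r_S,r_{S'}\le\beta M/20$.

Since $b\ge1/(2B^2)$, we have $|\omega|\le17B^2\le B^6$. Round $\omega$ toward zero to a grid point $\tilde\omega$. We compare $Z_S(a,\tilde\omega)$ with $\exp(\mathrm j\omega v)\zeta_S(\omega)$ in three steps.

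- Replacing $\tilde\omega$ by $\omega$ costs at most $2B^{-4}\le r_S/2$, because the residuals are bounded by $2B^2$.
- Replacing $\Delta^\top z_t$ by $v$ costs at most $2hb|\omega|\le34hp=\beta M/20$.
- Replacing $Z_S(\bar a_i,\omega)$ by $\zeta_S(\omega)$ costs at most $r_S/2$.

Thus
$$\big|Z_S(a,\tilde\omega)-\exp(\mathrm j\omega v)\zeta_S(\omega)\big|\le\beta M/10 .$$
The same holds for $S'$ with $v+b$ in place of $v$.

By (8), each of the two phases moves by at most $\pi\beta/20$. Both empirical averages have modulus at least $M/2$, so each penalty in (4) is at most $\pi\beta/10$. The bracket is therefore at least $\theta+2\beta-3\pi\beta/10>\theta+\beta$. ∎

### B. Proof of Theorem 1

Work on the event of Lemma 1 and fix $i$. By (3) and Assumption 1, $\zeta_S=\chi H_S$. Here $\chi$ is the characteristic function of $e_t^{(i)}$, and $H_S=1-p+p\hat\nu_S$, where $\hat\nu_S$ is the average of the $\hat\nu_t$ over $S$. In particular, $|H_S|\ge g$ and $|\arg H_S|\le\theta/2$.

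*The true row is accepted.* At $a=\bar a_i$, a bracket in (4) is zero unless $r_S<|Z_S|$ and $r_{S'}<|Z_{S'}|$. In that case, (8) bounds it by $\angle(\zeta_S,\zeta_{S'})\le\theta$. Hence $J_i(\hat a_i)\le J_i(\bar a_i)\le\theta$.

*Distant rows are rejected.* Suppose that the regressors are $(D,q)$-spread, and that $a$ violates (6) with $\|a\|\le B$. Take $S,S',b$ as in Lemma 5, so that
$$b>\frac{C_1pR}{2g^3\log(1/\gamma)}.\tag{9}$$
Put $\psi(s)=\arg H_{S'}(s/b)-\arg H_S(s/b)$. The logarithmic series gives
$$\arg H_S=\operatorname{Im}\sum_{l\ge1}\frac{(-1)^{l+1}}l\Big(\frac p{1-p}\Big)^l\hat\nu_S^{\,l}.$$
Powers and conjugates of characteristic functions are characteristic functions. So $\psi$ is the Fourier transform of a measure of total variation at most
$$2\log\frac{1-p}g\le\Lambda:=8p\log\frac2g .$$
For the last inequality, the left side is at most $4p$ when $p\le1/4$, and at most $2\log(2/g)$ otherwise.

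Apply Lemma 3 with $\alpha=\theta+3\beta$. Since $(\Lambda/\beta)^4=8^4g^{-2}\log^4(2/g)\le Cg^{-3}$, the set
$$E=\{s:\ \theta+2\beta\le s+\psi(s)\le\theta+4\beta\}$$
has measure at least $34p\eta$, where $\eta=\exp(-Cg^{-3})$. By $|\psi|\le\theta$ and (2), $E\subseteq[-17p,17p]$.

Next apply Lemma 4 to $E/b$ with $\Omega=17p/b$. For large $C_1$, inequality (9) gives
$$(\eta/C)^{12\Omega R}\ge\exp\Big(-\frac{CpR}{g^3b}\Big)\ge\gamma^{1/3}.$$
Since $\gamma\le1/8$, we have $(1-\gamma)\gamma^{1/3}-\gamma\ge\frac58\gamma^{1/3}$. So some $\omega\in E/b$ satisfies $|\chi(\omega)|\ge\gamma^{1/3}/2$, and hence $|\zeta_S(\omega)|,|\zeta_{S'}(\omega)|\ge M$.

The common factor $\chi(\omega)$ does not affect angles, and $\omega b+\psi(\omega b)\in[0,\pi]$ by (2). Therefore
$$\angle\big(\zeta_S(\omega),\exp(\mathrm j\omega b)\zeta_{S'}(\omega)\big)=\omega b+\psi(\omega b)\ge\theta+2\beta .$$
Lemma 5 gives $J_i(a)>\theta$, so $a\notin\mathcal C_i$. ∎

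### C. Proofs in Section IV

We first pass from conditional probabilities to Definition 1.

**Lemma 7.** *Let $D\ge1/B$ and $T\ge C\ell/q$. Suppose that $\mathbb P(|u^\top z_t-v|>D\mid\mathcal F_{t-1})\ge2q$ for all unit vectors $u$, all $v\in\mathbb R$ and all $t\ge1$. Then, outside an event of probability $\delta$, the range event implies that the regressors are $(D,q)$-spread.*

*Proof.* For fixed $(u,v)$, the number of times $t$ with $|u^\top z_t-v|>D$ stochastically dominates a $\mathrm{Binomial}(T-1,2q)$ variable. It is therefore below $qT$ with probability at most $\exp(-cqT)$.

Take a union bound over a $D/(4B)$-net of the unit sphere and a $D/4$-net of $[-B,B]$. There are at most $(9B^2)^{m+1}$ pairs. On the range event it suffices to consider intervals centered in $[-B,B]$, and passing to a nearest net pair changes $u^\top z_t-v$ by at most $D/2$. Hence every pair $(u,v)$ has at least $qT$ times with $|u^\top z_t-v|>D/2$. ∎

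In each application below, (5) implies the condition $T\ge C\ell/q$.

**1) Proof of Theorem 2.** We verify Lemma 7 with $D=\lambda/2$ and $q=q_0$. Condition on $\mathcal F_{t-1}$, and let $X=u^\top\phi(x_t)-v$. This variable differs from a constant by at most $L\|w_{t-1}\|$, and $\mathbb E\|w_{t-1}\|^4\le4n^2\sigma^4$. Hence $\|X-\mathbb EX\|_{L^4}\le3\sqrt nL\sigma$, and
$$\|X\|_{L^4}\le\|X\|_{L^2}+3\sqrt nL\sigma .$$
If $\|X\|_{L^2}\ge\lambda$, the Paley–Zygmund inequality gives
$$\mathbb P(|X|>\lambda/2)\ge\tfrac9{16}\big(1+3\sqrt nL\sigma/\lambda\big)^{-4}\ge4q_0 .$$
Under Assumption 4b, this applies to every $v$. Under Assumption 4a, it applies to $v=0$. In that case, when $|X|>\lambda/2$, no interval of length $\lambda$ contains both $X$ and $-X$. The random sign therefore gives probability at least $2q_0$ for every center.

Scenario 1 remains true when $p$ is increased, and $\hat a_i$ does not depend on $p$. Let $C_2=16\sqrt{C_0}$, and apply Theorem 1 with
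$$p'=\max\{p,C_2\varepsilon\},\qquad\gamma=\tfrac18(C_2\varepsilon/p')^2,\qquad R=\sigma_e\sqrt{1+\log(1/\gamma)} .$$
For $C_2\varepsilon\le1/4$, we have $1-2p'\ge g/2$. Condition (5) then holds because $p'^2\gamma=32C_0\varepsilon^2$. The error is at most
$$\frac1B+\frac{C\sigma_ep'}{g^3\lambda\sqrt{\log(1/\gamma)}}.$$
If $p'=C_2\varepsilon$, this gives the term in $\varepsilon$. If $p'=p$, then $\log(1/\gamma)\ge c\log(2+p/\varepsilon)$, which gives the other term. ∎

**2) Proof of Theorem 3.** With $C_2$ as above, set
$$p'=\max\{p,C_2\varepsilon\},\quad\gamma=\frac{\gamma_0C_2\varepsilon}{p'},\quad q=\frac\gamma2,\quad R=2\bar W(\gamma),\quad D=\frac{\bar W(\gamma)}{2\kappa}.$$
Since $\gamma\le\gamma_0$, Assumption 5 gives $D\ge1/B$, and $D<W(u^\top e_{t-1},\gamma)$ for every unit vector $u$.

Given $\mathcal F_{t-1}$ and $k_{t-1}$, the variable $u^\top x_t$ is a translate of $u^\top e_{t-1}$. Hence $\mathbb P(|u^\top x_t-v|>D\mid\mathcal F_{t-1})\ge\gamma=2q$ for every $v$, and Lemma 7 applies.

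Condition (5) holds for $p'$ because $1-2p'\ge g/2$ and $(p'\gamma)^2=256C_0\ell\log B/(g^5T)$. As $R/D=4\kappa$, Theorem 1 bounds the error by
$$\frac1B+\frac{C\kappa p'}{g^3\log(1/\gamma)}.$$
We have $1/B\le\varepsilon$, and the two cases for $p'$ are handled as in the proof of Theorem 2. ∎

**3) Proof of Theorem 4.** The spread argument for Theorem 2 used neither Assumption 1 nor symmetry. So, with probability at least $1-4\delta$, the event of Lemma 1 holds and the regressors are $(\lambda/2,q_0)$-spread. Take $\gamma=1/8$, so that $M=g/4$ and (5) holds.

Assumption 3 gives $\mathbb E(e_t^{(i)})^2\le\sigma_e^2$ and $\mathbb E|e_t^{(i)}|^3\le2\sigma_e^3$. Hence, for $|\omega|\le\Omega_0$,
$$\operatorname{Re}\chi_t(\omega)\ge\tfrac12,\qquad|\operatorname{Im}\chi_t(\omega)|\le\tfrac13|\omega\sigma_e|^3 .$$
For symmetric noise, the imaginary part vanishes. In both cases, $|\arg\chi_t(\omega)|\le\beta/2$.

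Each term of $\zeta_S(\omega)$ therefore has argument at most $(\theta+\beta)/2<\pi/2$ in absolute value. Its real part is at least
$$\tfrac12\big((1-p)\cos(\beta/2)-p\big)\ge\tfrac12(g-\beta^2/8)\ge M .$$
Both properties pass to the average $\zeta_S(\omega)$. As in Appendix B, (8) gives $J_i(\bar a_i)\le\theta+\beta$.

Suppose that $a$, with $\|a\|\le B$, violates the claimed bound. The number $b$ in Lemma 5 then satisfies $17p/b\le\Omega_0$. The continuous function
$$\omega\mapsto\omega b+\arg\zeta_{S'}(\omega)-\arg\zeta_S(\omega)$$
vanishes at zero. At $\omega=17p/b$, it is at least $17p-\theta-\beta\ge\theta+3\beta$ by (2). It therefore takes the value $\theta+2\beta\le\pi$ in between. Lemma 5 gives $J_i(a)>\theta+\beta$, so $a$ is not a minimizer. ∎

### D. Proof of Lemma 6

Let $K=\sqrt d/4$. Bernstein's inequality states that a polynomial $f$ of degree at most $N$ satisfies $|f'(0)|\le(N/K)\max_{[-K,K]}|f|$. For a polynomial $Q$ of degree at most $d$, apply it to $Q(x)(1-x^2/K^2)^d$. This gives
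$$|Q'(0)|\le12\sqrt d\,\max_{|x|\le K}|Q(x)|\exp(-16x^2).$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu$ on $[-K,K]$ with
$$\int Q\,d\mu=Q'(0)\quad(\deg Q\le d),\qquad\int\exp(16x^2)\,d|\mu|\le12\sqrt d .$$

Complete $|\mu|/(12\sqrt d)$ to a probability measure by adding an atom at zero, and let $G_0$ be its convolution with $\mathrm{Unif}[-b_0,b_0]$. Then $\int\exp(x^2)\,dG_0\le C$. For $|b|\le b_0$, define
$$\mu_b=\int_0^b\delta_s*\mu\,ds,\qquad G_b=G_0-\frac{1-p}p\,\mu_b .$$
We have $|\mu_b|\le24b_0\sqrt d\,G_0=pG_0$, and $\int Q\,d\mu_b=Q(b)-Q(0)$ whenever $\deg Q\le d$. In particular, $\mu_b$ has total mass zero. So $G_b$ is a probability measure with $G_b\le2G_0$.

Let $m_l$ be the $l$th moment of $\nu_b-\nu_0=(1-p)(\delta_b-\delta_0-\mu_b)$. It vanishes for $l\le d$. The measure is supported in $|x|\le\sqrt d/3$, and $b_0\le p\sqrt d/3$, so $|m_l|\le2p(\sqrt d/3)^l$ for $l>d$.

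Let $f_0$ be the standard Gaussian density. The density of $\nu_0*\mathcal N$ is at least $f_0/2$, and $\int f_0(y-x)f_0(y-x')/f_0(y)\,dy=\exp(xx')$. Bounding the divergence by the chi-square divergence gives
$$\mathrm{KL}(\nu_b*\mathcal N\,\|\,\nu_0*\mathcal N)\le2\sum_{l>d}\frac{m_l^2}{l!}\le8p^2\sum_{l>d}\frac{(d/9)^l}{l!}\le8p^2\sum_{l>d}\exp(-l)\le8p^2\exp(-d).$$
Here we used $l!\ge l^l\exp(-l)$ and $\exp(2)<9$. ∎

## References

[1] J. Kim and J. Lavaei, "System identification under noise and attack regimes: Agnostic and composite robustness," arXiv:2602.07288, 2026.

[2] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, and B. Recht, "Learning without mixing: Towards a sharp analysis of linear system identification," in *Conference on Learning Theory*, 2018.

[3] J. Kim and J. Lavaei, "Prevailing against adversarial noncentral disturbances: Exact recovery of linear systems with the $\ell_1$-norm estimator," in *American Control Conference*, 2025.

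[4] J. Kim and J. Lavaei, "Huber-based robust system identification with near-optimal guarantees across independent and adversarial regimes," arXiv:2603.27586, 2026.

[5] A. K. Ruwanpathirana and H. Tyagi, "RobustLDS: Learning linear dynamical systems under adversarial corruptions," arXiv:2610.11906, 2026.

[6] J. Jin and T. T. Cai, "Estimating the null and the proportion of nonnull effects in large-scale multiple comparisons," *Journal of the American Statistical Association*, vol. 102, 2007.

[7] S. Kotekal and C. Gao, "Optimal estimation of the null distribution in large-scale inference," arXiv:2401.06350, 2024.

[8] I. Diakonikolas, G. Iakovidis, D. M. Kane, and T. Pittas, "Efficient multivariate robust mean estimation under mean-shift contamination," arXiv:2502.14772, 2025.

[9] A. Kalavasis, P. K. Kothari, S. Li, and M. Zampetakis, "Learning mixture models via efficient high-dimensional sparse Fourier transforms," arXiv:2601.05157, 2026.

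[10] I. Diakonikolas, G. Iakovidis, D. M. Kane, and S. Liu, "Sample complexity bounds for robust mean estimation with mean-shift contamination," arXiv:2602.22130, 2026.

[11] I. Diakonikolas, C. Gao, D. M. Kane, A. Pensia, and D. Xie, "Robust regression with adaptive contamination in response: Optimal rates and computational barriers," arXiv:2604.04228, 2026.

[12] A. Delaigle and P. Hall, "Methodology for non-parametric deconvolution when the error distribution is unknown," *Journal of the Royal Statistical Society, Series B*, vol. 78, 2016.

[13] L. H. Nghiem, M. C. Byrd, and C. J. Potgieter, "Estimation in linear errors-in-variables models with unknown error distribution," arXiv:1812.00492, 2018.

[14] B. Green and S. Konyagin, "On the Littlewood problem modulo a prime," *Canadian Journal of Mathematics*, vol. 61, 2009; arXiv:math/0601565.

[15] O. Kovrijkine, "Some results related to the Logvinenko–Sereda theorem," *Proceedings of the American Mathematical Society*, vol. 129, 2001; arXiv:math/0012186.

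[16] Y. Wu and P. Yang, "Optimal estimation of Gaussian mixtures via denoised method of moments," *The Annals of Statistics*, vol. 48, 2020.
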